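# The Exact Delay Region of Distributed Nonparametric Sequential Detection over a Noisy MAC

Claude

*Autonomous unpublished manuscript*

## Abstract

***We study sequential testing between two nonparametric classes of distributions when $L$ nodes report to a fusion centre over a noisy multiple access channel (MAC) without feedback. For this problem Ganguly, Sahasranand and Sharma bounded the asymptotic delay of one algorithm. We find all pairs of first-order delays that any algorithm can achieve under the two hypotheses, for any number of nodes and at every SNR. A new algorithm attains each such pair uniformly over the classes, and a strong converse excludes all other pairs. For the Gaussian MAC we obtain closed forms, which show that the cut-set bound is in general not achievable. It is always achievable within a factor $1+\sqrt3/2$, and no smaller constant has this property.***

Key words: Sequential detection, distributed detection, multiple access channel, strong converse.

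## I. Introduction

A cognitive radio must find out quickly whether a licensed band is occupied, usually with little knowledge of the primary signal. Several nodes therefore sense the band and report to a fusion centre (FC). A slow decision is costly whether the band is busy or free, and the reporting channel is itself noisy.

With perfect reporting links, decentralised sequential tests can match the centralised test asymptotically ([2], [3], [4]). Level-triggered tests over noisy links are studied in [5]. Algorithms for a noisy MAC are given in [6] for known distributions and in [1], [7], [8] for nonparametric models.

Our starting point is the main result of Ganguly, Sahasranand and Sharma [1, Theorems 5.1 and 5.2]. There $P_0$ is known, and the alternative at node $l$ satisfies $D(P_{1,l}\|P_0)\ge\lambda$ and $H(P_{1,l})\ge H(P_0)$. Under $H_i$ their stopping time satisfies

$$\limsup_{c\to0}\frac{N}{|\log c|}\le\frac1{D^i_{tot}}+\text{a channel term},\tag{1}$$

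where $D^0_{tot}=L\lambda/2$ and $D^1_{tot}=\sum_l[D(P_{1,l}\|P_0)+H(P_{1,l})-H(P_0)-\lambda/2]$. The error probabilities are $o(c)$ under further conditions. No lower bound is given.

Exact results over noisy channels are known for fixed sample sizes. Sreekumar and Gündüz [9] treat a single sensor. When only one error has to decay exponentially, its best exponent is the smaller of a source divergence and a channel divergence. Ling and Scarlett [10], [11], [12] find exponents for relaying through one causal relay. Fixed sample size testing over a MAC is studied in [13]. To our knowledge, the optimal pairs of sequential delays have not been determined, even for one node on a Gaussian channel.

We replace (1) by an exact characterization, and we do not need the extra conditions of [1] for the error probabilities. Two ingredients of our algorithm are borrowed. Reporting the empirical distribution of each block during the next block, with confidence encoded in the proportions of the symbols sent, is due to Ling and Scarlett [10], [11]. Deciding at a fixed time and continuing only when the data are atypical follows Forney [14] and Lalitha and Javidi [15]. The converse applies the classical change of measure to many coupled copies of each node.

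Section II describes the model, the delay region and the algorithm. Section III analyses one node and Section IV the FC. Section V proves the main theorems. Section VI evaluates the region for the Gaussian MAC and compares it with (1). Section VII concludes.

## II. System Model

Node $l\in\{1,\dots,L\}$ observes an i.i.d. sequence $X_{k,l}$, $k\ge1$, independently of the other nodes. Observations lie in a compact metric space $\mathcal X$. Real observations are covered by taking $\mathcal X=[-\infty,\infty]$. The set $\mathcal M$ of distributions on $\mathcal X$ is compact in the weak topology.

Under $H_i$, the distribution at node $l$ is an unknown member of a class $\mathcal P_{i,l}$. The classes $\mathcal P_{0,l}$ and $\mathcal P_{1,l}$ are nonempty, compact and disjoint. They need not be convex. Put $\Theta_i=\prod_l\mathcal P_{i,l}$.

On a finite alphabet with $P_0$ of full support, the class of alternatives in [1] is compact. On the real line we can take any compact subclass, including a single alternative. Some restriction is necessary there. For Gaussian $P_0$ the full class contains distributions arbitrarily close to $P_0$ in total variation, so no test is uniformly reliable over it.

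At time $k$, node $l$ sends $U_{k,l}\in\mathcal U$. The FC receives $Y_k$, a function of $(U_{k,l})_l$ and of i.i.d. noise $Z_k$ that is independent of the observations. Given the input $u\in\mathcal U^L$, the output has a positive density $w(y|u)$ with respect to a fixed measure. We write $d(u,v)=D(w(\cdot|u)\|w(\cdot|v))$ and assume

$$\sup_{u,v}\int w(y|u)\log^2\frac{w(y|u)}{w(y|v)}\,dy<\infty.\tag{2}$$

The channel $Y_k=\sum_lU_{k,l}+Z_k$ of [1] satisfies (2) for bounded inputs and, for example, Gaussian, Laplace or Cauchy noise.

In an *algorithm*, $U_{k,l}$ is any function of $X_{1,l},\dots,X_{k,l}$. The FC chooses a stopping time $N$ and a decision from the channel outputs. The nodes and the FC may use independent private randomness. The nodes hear nothing except the final order to stop, so in the analysis we let them run forever. $P_{FA}$ and $P_{MD}$ denote the suprema of the error probability over $\Theta_0$ and $\Theta_1$. Throughout, $n=|\log c|$.

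### A. The delay region

Let

$$J_{i,l}(Q)=\min_{P\in\mathcal P_{1-i,l}}D(Q\|P),\qquad D_{i,l}=\min_{Q\in\mathcal P_{i,l}}J_{i,l}(Q).$$

Divergence is jointly lower semicontinuous. Hence $J_{i,l}$ is lower semicontinuous, both minima are attained, and $D_{i,l}>0$. We assume $D_{i,l}<\infty$. Fix $P_{i,l}\in\mathcal P_{i,l}$ attaining $D_{i,l}$, and put $\theta_i=(P_{i,l})_l$.

A *state* of node $l$ is a distribution $Q$ with $J_{0,l}(Q)$ and $J_{1,l}(Q)$ finite. Let $\mathcal Q=(\mathcal Q_l)_l$, where each $\mathcal Q_l$ is a finite set of states containing $P_{0,l}$ and $P_{1,l}$.

Consider target delays $t_0n$ and $t_1n$ with $0<t_0\le t_1$. A *label* of node $l$ is an element of $\mathcal Q_l\cup\{*\}$. The label $*$ marks data that look like $H_1$ both before and after time $t_0n$, and we set $J_{i,l}(*)=J_{i,l}(P_{1,l})$. Let $\mathcal H$ be the set of label vectors $h=(h_l)_l$. Two of them are distinguished: $h^0=(P_{0,l})_l$ and $h^1=(*,\dots,*)$.

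A *pattern* $\phi$ assigns an input $\phi_l(a)\in\mathcal U$ to every label $a$ of every node $l$. We write $\phi(h)=(\phi_l(h_l))_l$. A *design* is a pair $(\phi,\psi)$ of random patterns, each taking finitely many values, with $\phi_l(*)=\phi_l(P_{1,l})$. For a design define

$$A_i(h)=\sum_lJ_{i,l}(h_l)+E\,d(\phi(h^i),\phi(h)),$$

$$B(h)=\sum_{l:\,h_l=*}D_{1,l}+E\,d(\psi(h^1),\psi(h)),$$

$$G_0(h)=t_0A_0(h),\qquad G_1(h)=t_0A_1(h)+(t_1-t_0)B(h).\tag{3}$$

Informally, $G_i(h)$ is the exponent of one way of deciding $H_i$ wrongly: the data look like $h$, and the noise makes the output look like that of $h^i$. With $t=(t_0,t_1)$, put

$$V_{\mathcal Q}(t)=\sup_{(\phi,\psi)}\ \min_{i,h}G_i(h),\qquad V(t)=\inf_{\mathcal Q}V_{\mathcal Q}(t),\qquad \mathcal T=\{t:V(t)\ge1\}.\tag{4}$$

For $t_0\ge t_1$, exchange the roles of the hypotheses. The two definitions agree when $t_0=t_1$, and $V(\rho t)=\rho V(t)$ for $\rho>0$. By symmetry, all proofs are written for $t_0\le t_1$.

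### B. The algorithm

Fix $t\in\mathcal T$, an integer $M\ge1$ and $0<\epsilon<1/(3+Lt_1)$. Lemma 3.1 below provides quantizers $\Pi_l:\mathcal M\to\mathcal Q_l$. For these state sets choose a design with $\min_{i,h}G_i(h)\ge1-\epsilon$. Put

$$s=\frac{n}{M(1-3\epsilon-L\epsilon t_1)},\qquad m_0=\lceil t_0s\rceil,\qquad m_1=\lceil(t_1-t_0)s\rceil,$$

$$m=\max(m_0,m_1),\qquad T_0=m+Mm_0,\qquad T_1=T_0+Mm_1,\qquad \tau=(1-2\epsilon)Ms.$$

Let $\phi^{(1)},\dots,\phi^{(m_0)}$ list the values of $\phi$ in consecutive runs whose lengths are proportional to their probabilities, up to rounding. Define $\psi^{(1)},\dots,\psi^{(m_1)}$ in the same way. Finally, let

$$C_i(h)=m_0\sum_lJ_{i,l}(h_l)+\mathbf 1\{i=1\}\,m_1\sum_{l:\,h_l=*}D_{1,l}.$$

Time is divided into frames of length $T_1$. Each frame runs as follows, with no memory of earlier frames.

(i) Every node splits its observations into $M$ *early* blocks of length $m_0$, followed by $M$ *late* blocks of length $m_1$. It ignores the last $m$ observations.

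(ii) Node $l$ applies $\Pi_l$ to the empirical distribution of each nonempty block. Let $Q_{j,l}$ be the result for early block $j$. Set $\hat h_{j,l}=*$ if $Q_{j,l}=P_{1,l}$ and late block $j$ is either empty or also quantized to $P_{1,l}$. Otherwise set $\hat h_{j,l}=Q_{j,l}$. Write $\hat h_j=(\hat h_{j,l})_l$.

(iii) A block is reported in the slots obtained by shifting it $m$ steps later, so it is complete before its report begins. In the $r$th slot for early block $j$, node $l$ sends $\phi^{(r)}_l(Q_{j,l})$, which equals $\phi^{(r)}_l(\hat h_{j,l})$. In the $r$th slot for late block $j$ it sends $\psi^{(r)}_l(\hat h_{j,l})$. The first $m$ slots carry a fixed input.

(iv) Let $w_{0,j}(h)$ be the likelihood, given $\hat h_j=h$, of the outputs reporting early block $j$. Let $w_{1,j}(h)$ be the likelihood of the outputs reporting early block $j$ and late block $j$ together. At time $T_i$ the FC computes

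$$F_i=\sum_{j=1}^M\min_{h\in\mathcal H}\big[C_i(h)+\Lambda_{i,j}(h)\big],\qquad \Lambda_{i,j}(h)=\log\frac{w_{i,j}(h^i)}{w_{i,j}(h)}.$$

(v) The FC decides $H_0$ at time $T_0$ if $F_0\ge\tau$. Failing that, it decides $H_1$ at time $T_1$ if $F_1\ge\tau$. Otherwise a new frame begins.

## III. Performance Analysis for a Single Node

The quantizer must preserve the large deviation costs under both classes at once. We drop the index $l$ and write $\hat P_r$ for the empirical distribution of $r$ samples from $P$.

**Lemma 3.1.** For every $\epsilon>0$ there are a finite set of states $\mathcal Q$ containing $P_0$ and $P_1$, a measurable map $\Pi:\mathcal M\to\mathcal Q$, and constants $K\ge1$, $\eta>0$ such that, for $i=0,1$ and all $r\ge1$:

a) if $P\in\mathcal P_{1-i}$ and $Q\in\mathcal Q$, then $\Pr(\Pi(\hat P_r)=Q)\le Ke^{-r(J_i(Q)-\epsilon)}$;

b) if $P\in\mathcal P_i$, then $\Pr(\Pi(\hat P_r)\ne P_i)\le Ke^{-\eta r}$.

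**Proof.** Let $f_1=0,f_2,\dots$ be dense in $C(\mathcal X)$, and put

$$D^k(Q\|P)=\max_{j\le k}\Big[\int f_j\,dQ-\log\int e^{f_j}dP\Big],\qquad J_i^k(Q)=\min_{P\in\mathcal P_{1-i}}D^k(Q\|P).$$

These functions are continuous, nonnegative and nondecreasing in $k$. The Donsker–Varadhan formula [16, Lemma 6.2.13] states that $D(Q\|P)$ is the supremum of the bracket over all continuous $f$. Thus $D^k\uparrow D$.

We also have $J_i^k\uparrow J_i$. Indeed, let $P$ be a limit point, as $k\to\infty$, of minimizers for $J_i^k(Q)$. Then $D^{k_0}(Q\|P)\le\lim_kJ_i^k(Q)$ for every $k_0$, so $J_i(Q)\le\lim_kJ_i^k(Q)$. The reverse inequality is clear.

For a state $Q$ define open sets, increasing in $k$, by

$$O(Q,k)=\{Q'\in\mathcal M:\ J_i^k(Q')>J_i(Q)-\epsilon\text{ for }i=0,1\}.$$

If $J_i(Q')\ge D_i$, then $Q'\in O(P_i,k)$ for large $k$, because $J_{1-i}(P_i)=0$. This applies in particular to every $Q'\in\mathcal P_i$. If $J_i(Q')<D_i$ for both $i$, then $Q'$ is a state and $Q'\in O(Q',k)$ for large $k$.

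By compactness there are a finite $\mathcal Q$ containing $P_0,P_1$ and a single $k$ such that the sets $O(Q,k)$, $Q\in\mathcal Q$, cover $\mathcal M$, and $\mathcal P_i\subset O(P_i,k)$.

Metrize $\mathcal M$ by $\sum_j2^{-j}|\int f_j\,d(P-Q)|/(1+\|f_j\|_\infty)$. Choose $\rho>0$ so that the $\rho$-neighbourhoods of $\mathcal P_0$ and $\mathcal P_1$ are disjoint and lie in $O(P_0,k)$ and $O(P_1,k)$ respectively. Set $\Pi=P_i$ on the neighbourhood of $\mathcal P_i$. Elsewhere let $\Pi(Q')$ be the first $Q\in\mathcal Q$ with $Q'\in O(Q,k)$.

For a), the event $\Pi(\hat P_r)=Q$ implies $D^k(\hat P_r\|P)>J_i(Q)-\epsilon$. The Chernoff bound for each of $f_1,\dots,f_k$ shows that this has probability at most $ke^{-r(J_i(Q)-\epsilon)}$.

For b), the event implies that $\hat P_r$ is at distance at least $\rho$ from $P$. Discard a tail of the series that is at most $\rho/2$, and apply Hoeffding's inequality to the finitely many remaining terms. The resulting constants do not depend on $P$. ∎

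## IV. Performance of the Decentralised Algorithm

We now analyse the first frame as $c\to0$. The parameters $\epsilon$ and $M$, the quantizers and the design are fixed. We take $K$ and $\eta$ common to all nodes.

**Lemma 4.1.** $\sup_{\theta\in\Theta_{1-i}}P_\theta(F_i\ge\tau)=o(c)$.

**Proof.** Clearly $F_i\le\sum_j[C_i(\hat h_j)+\Lambda_{i,j}(\hat h_j)]$. Given all observations, the variables $e^{\Lambda_{i,j}(\hat h_j)}$ are independent with mean one, since the denominator of each is the true likelihood.

Apply Lemma 3.1 a) to the early block of every node. When $i=1$, apply it also to the nonempty late blocks of the nodes with $h_l=*$. This gives

$$P_\theta(\hat h_j=h)\le K^{2L}e^{-C_i(h)+L\epsilon(m_0+m_1)}.$$

The $\hat h_j$ are independent and $m_0+m_1\le t_1s+2$. Therefore

$$E_\theta e^{F_i}\le\big(|\mathcal H|K^{2L}e^{2L\epsilon}\big)^Me^{L\epsilon t_1Ms}.$$

Since $\tau-L\epsilon t_1Ms=n+\epsilon Ms$, Markov's inequality gives $P_\theta(F_i\ge\tau)=O(c\,e^{-\epsilon Ms})$, uniformly in $\theta$. ∎

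**Lemma 4.2.** As $c_0\to0$,

$$\sup_{\theta\in\Theta_i}P_\theta(F_i<\tau\text{ for some }c\le c_0)\to0.$$

**Proof.** Call a nonempty block of node $l$ bad if it is not quantized to $P_{i,l}$. By Lemma 3.1 b), the probability that the frame has a bad block is exponentially small in $s$, uniformly in $\theta$. As $s$ ranges over an interval of length one, $(m_0,m_1)$ takes a bounded number of values. By a union bound, the probability of a bad block for some $c\le c_0$ tends to zero uniformly.

If no block is bad, then $\hat h_j=h^i$ for all $j$. In that case $F_i$ equals the statistic $\tilde F_i$ obtained by forcing these labels, which depends on the channel noise alone.

With the labels forced, $\Lambda_{i,j}(h)$ consists of finitely many sums of i.i.d. integrable variables. Each runs over an interval whose endpoints have the form $\text{const}\cdot s+O(1)$. By the strong law, $[C_i(h)+\Lambda_{i,j}(h)]/s\to G_i(h)$ almost surely. Hence $\tilde F_i/(Ms)\to\min_hG_i(h)\ge1-\epsilon$ almost surely, while $\tau/(Ms)=1-2\epsilon$. ∎

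## V. Asymptotic Results

**Theorem 5.1.** For every $t\in\mathcal T$ there are algorithms, indexed by $c$, with $P_{FA}=o(c)$ and $P_{MD}=o(c)$ such that, for $i=0,1$:

a) $\displaystyle\limsup_{c\to0}\frac{N}{|\log c|}\le t_i$ almost surely under every $\theta\in\Theta_i$;

b) $\displaystyle\limsup_{c\to0}\ \sup_{\theta\in\Theta_i}\frac{(E_\theta N^p)^{1/p}}{|\log c|}\le t_i$ for every $p\ge1$.

**Proof.** First fix $\epsilon$ and $M$. Then

$$t_i':=\lim_{c\to0}\frac{T_i}{n}\le\frac{t_i+t_1/M}{1-3\epsilon-L\epsilon t_1}.$$

Under $\theta\in\Theta_i$, let $\nu$ be the index of the first frame with $F_i\ge\tau$. Frames are i.i.d., so Lemma 4.2 gives $P_\theta(\nu>k)\le q_c^k$, where $q_c\to0$ does not depend on $\theta$.

We have $N\le T_i+(\nu-1)T_1$, and every moment of $\nu-1$ tends to zero uniformly. A wrong decision in frame $k$ requires $\nu\ge k$ and $F_{1-i}\ge\tau$ in that frame. These two events are independent. By Lemma 4.1 the error probability is therefore at most $o(c)/(1-q_c)$.

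For large integers $r$, take $\epsilon=1/r$ and $M=r$. Choose $c_r\downarrow0$ so that, for this algorithm and both $i$:

- for $c\le c_r$, both errors are at most $c/r$;
- for $c\le c_r$, both $T_i$ and $\sup_{\theta\in\Theta_i}(E_\theta N^r)^{1/r}$ are at most $(t_i'+1/r)n$;
- the supremum in Lemma 4.2, with $c_0=c_r$, is at most $2^{-r}$.

Use the $r$th algorithm when $c_{r+1}<c\le c_r$. Since $\limsup_rt_i'\le t_i$, the error bounds and b) follow. The Borel–Cantelli lemma gives a). ∎

**Theorem 5.2.** Let $t\in(0,\infty)^2\setminus\mathcal T$. Along any sequence $c\to0$, any algorithms with $P_{FA},P_{MD}\le c^{1-o(1)}$ satisfy

$$\min_{i=0,1}P_{\theta_i}\big(N\le t_i|\log c|\big)\to0.$$

**Proof.** Put $n_i=\lfloor t_in\rfloor$. Suppose that along a subsequence both probabilities are at least $2\zeta>0$. We fix $\mathcal Q$ and show that $V_{\mathcal Q}(t)\ge1$.

*Step 1: copies of the nodes.* For a label $a$, let $\bar P_{i,l}(a)\in\mathcal P_{1-i,l}$ attain the minimum defining $J_{i,l}(a)$. Run one copy of node $l$ for each label, as follows.

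- Copy $a\in\mathcal Q_l$ sees $n_0$ samples from $a$, followed by $n_1-n_0$ samples from $\bar P_{1,l}(a)$.
- Copy $*$ shares its private randomness and its first $n_0$ samples with copy $P_{1,l}$. It then sees $n_1-n_0$ fresh samples from $P_{1,l}$.

Apart from this sharing, all samples and all private randomness are independent. There is no feedback, so these data determine the inputs of all copies.

The inputs at time $k$ form a pattern $u_k$. By causality, $u_{k,l}(*)=u_{k,l}(P_{1,l})$ for $k\le n_0$. Let $\phi$ be uniform on the list $u_1,\dots,u_{n_0}$. Let $\psi$ be uniform on $u_{n_0+1},\dots,u_{n_1}$, or arbitrary if that list is empty. Every realization of the data thus defines a design. Denote its values (3) by $\hat G_i(h)$.

*Step 2: two fusion centres.* For $i=0,1$, feed the inputs $u_k(h^i)$, $k\le n_i$, to a separate copy of the channel and the FC. Call the outputs $Y_k^i$, and let $\mathcal E_i$ be the event that this FC decides $H_i$ by time $n_i$.

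Up to time $n_i$, system $i$ has the law of the real system under $\theta_i$. The two systems use different copies of every node and share no randomness. Hence $P(\mathcal E_0\cap\mathcal E_1)\ge\zeta^2$ for small $c$.

*Step 3: change of measure.* Fix $i$ and $h$. Define $\tilde P$ by making two changes in the construction. For every $l$, draw the first $n_i$ samples of copy $h_l$ from $\bar P_{i,l}(h_l)$. Also draw $Y_k^i$ from $w(\cdot|u_k(h))$.

Under $\tilde P$, fusion centre $i$ sees the real system under a member of $\Theta_{1-i}$. Thus $\tilde P(\mathcal E_i)\le c^{1-o(1)}$. With $\Lambda=\log(dP/d\tilde P)$ and any $\epsilon>0$,

$$P\big(\mathcal E_i,\ \Lambda\le(1-\epsilon)n\big)\le e^{(1-\epsilon)n}\tilde P(\mathcal E_i)\to0.\tag{5}$$

We now evaluate $\Lambda$ under $P$. Node $l$ contributes $n_0$ i.i.d. integrable terms with mean $J_{i,l}(h_l)$. If $i=1$ and $h_l=*$, it contributes $n_1-n_0$ further terms with mean $D_{1,l}$. If $i=1$ and $h_l\ne*$, the law of its later samples is unchanged and they contribute nothing. The channel contributes

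$$\sum_{k\le n_i}\log\frac{w(Y_k^i|u_k(h^i))}{w(Y_k^i|u_k(h))}.$$

Given the inputs of all copies, these terms are independent with means $d(u_k(h^i),u_k(h))$. Their means and variances are bounded by (2). The weak law for the node terms and Chebyshev's inequality for the channel terms give

$$\Lambda/n-\hat G_i(h)\to0\quad\text{in probability.}\tag{6}$$

*Step 4: conclusion.* There are finitely many pairs $(i,h)$. By Step 2, (5) and (6), with probability at least $\zeta^2-o(1)$ we have $\hat G_i(h)\ge1-2\epsilon$ for all of them. So some design has $\min_{i,h}G_i(h)\ge1-2\epsilon$. As $\epsilon$ and $\mathcal Q$ were arbitrary, $V(t)\ge1$, a contradiction. ∎

The two theorems settle the expected delays. They also determine the Bayes risk, for which [1, Section VII] gives an upper bound. For priors $\pi_i>0$ and costs $W_i>0$, let $\mathcal R_c$ be the infimum over all algorithms of

$$\sum_i\pi_i\sup_{\theta\in\Theta_i}\big[W_iP_\theta(\text{error})+cE_\theta N\big].$$

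**Corollary 5.3.**

a) Let $t_0,t_1>0$. Errors $O(c)$ and delays $\sup_{\theta\in\Theta_i}E_\theta N\le(t_i+o(1))|\log c|$, $i=0,1$, are jointly achievable if and only if $t\in\mathcal T$.

b) $\displaystyle\lim_{c\to0}\frac{\mathcal R_c}{c|\log c|}=\inf_{t\in\mathcal T}(\pi_0t_0+\pi_1t_1)$.

**Proof.** Theorem 5.1 gives sufficiency in a) and the upper bound in b).

For necessity in a), let $\delta>0$. Markov's inequality keeps $P_{\theta_i}(N\le(1+\delta)t_in)$ bounded away from zero. Theorem 5.2 then gives $(1+\delta)V(t)\ge1$. Let $\delta\to0$.

For the lower bound in b), nearly optimal algorithms have risk $O(cn)$. Hence their errors are $O(cn)$ and $E_{\theta_i}N=O(n)$. Pass to a subsequence that attains the lower limit and on which $E_{\theta_i}N/n\to t_i$. The same argument gives $(t_0+\delta,t_1+\delta)\in\mathcal T$ for every $\delta>0$. ∎

In particular, the least delay that can be guaranteed under both hypotheses is $(1+o(1))|\log c|/V(1,1)$.

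When $\mathcal U$ is finite, as in [1], $V_{\mathcal Q}(t)$ is the value of a finite linear program in the laws of $\phi$ and $\psi$. The next lemma replaces the infimum in (4) by one such program, with an explicit error.

**Lemma 5.4.** Let $\mathcal Q_l$ consist of $P_{0,l}$, $P_{1,l}$ and, for each $1\le j\le\lceil D_{1,l}/\epsilon\rceil$, a minimizer of $J_{0,l}$ on $\{J_{1,l}\le j\epsilon\}$. Then

$$V_{\mathcal Q}(t)-L\epsilon\min(t_0,t_1)\le V(t)\le V_{\mathcal Q}(t).$$

**Proof.** Map the labels of any other family $\mathcal Q'$ to those of $\mathcal Q$, fixing $P_{0,l}$, $P_{1,l}$ and $*$. Send any other $Q$ to $P_{1,l}$ if $J_{1,l}(Q)\ge D_{1,l}$, and otherwise to the minimizer with $j=\lfloor J_{1,l}(Q)/\epsilon\rfloor+1$. Neither $J_{0,l}$ nor $J_{1,l}$ increases by more than $\epsilon$. Composing a design for $\mathcal Q$ with this map gives a design for $\mathcal Q'$ whose minimum in (4) is smaller by at most $L\epsilon\min(t_0,t_1)$. ∎

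## VI. The Gaussian MAC

Let $Y_k=\sum_lU_{k,l}+Z_k$ with $Z_k\sim\mathcal N(0,\sigma^2)$ and $\{-b,b\}\subset\mathcal U\subset[-b,b]$. Rescale the inputs to $[0,1]$, so that

$$d(u,v)=\kappa\Big(\sum_l(u_l-v_l)\Big)^2,\qquad\kappa=2b^2/\sigma^2.$$

Put $R_l=\min_Q[J_{0,l}(Q)+J_{1,l}(Q)]$, which is at most $\min(D_{0,l},D_{1,l})$. For simple hypotheses this is the Rényi divergence $-2\log\int\sqrt{dP_{0,l}\,dP_{1,l}}$.

We use the three-point case of Plotkin's bound [17],

$$(x-y)^2+(y-z)^2+(z-x)^2\le2,\qquad x,y,z\in[0,1].\tag{7}$$

It holds at the vertices of the cube, and hence everywhere by convexity.

In every design constructed below, $\psi_l(*)=1$ and $\psi_l=0$ on all other labels. A *threshold design* is specified by a number $v\in[0,\kappa]$ and numbers $y_l(Q)\in[0,v]$ for the states $Q\ne P_{0,l},P_{1,l}$. With one variable $\omega$ uniform on $[0,\kappa]$, its pattern $\phi$ is given by the following table.

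| Slot | $P_{0,l}$ | $P_{1,l}$ or $*$ | Other $Q$ |
|---|---|---|---|
| $\omega\le v$ | 0 | 1 | $\mathbf 1\{\omega\le y_l(Q)\}$ |
| $\omega>v$ | 0 | 0 | 1 |

Slots of the second kind do not distinguish the two hypotheses. They let a node warn the FC that its data are atypical.

**Theorem 6.1.** For $L=1$, $\mathcal T$ is the set of $t$ satisfying

$$t_i\ge\frac1{\min(D_i,\kappa)}\quad(i=0,1),\qquad\kappa(t_0+t_1)+R\min(t_0,t_1)\ge3.$$

**Proof.** Let $\mathcal Q$ contain a state $Q$ attaining $R$. Every design has $G_0(P_0)=t_0D_0$, $G_1(*)=t_1D_1$ and $G_0(P_1)\le\kappa t_0\le\kappa t_1$. By (7),

$$G_0(P_1)+G_0(Q)+G_1(Q)\le t_0(R+2\kappa)+(t_1-t_0)\kappa.$$

These bounds prove necessity.

For sufficiency, take any $\mathcal Q$ and a threshold design with $v=1/t_0$. The values $G_0(P_0)$ and $G_1(*)$ are at least 1. So are $G_0(P_1)$, $G_0(*)$ and $G_1(P_0)$, since $t_0v=1$. Also $G_1(P_1)=t_0D_1+(t_1-t_0)\kappa\ge t_1\min(D_1,\kappa)\ge1$.

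For any other state $Q$, with $y=y(Q)$,

$$G_0(Q)=t_0(J_0(Q)+\kappa+y)-1,\qquad G_1(Q)=t_0(J_1(Q)-y)+\kappa t_1.$$

Both are at least 1 exactly when

$$2-t_0(J_0(Q)+\kappa)\le t_0y\le t_0J_1(Q)+\kappa t_1-1.$$

This interval is nonempty by the last condition of the theorem. Its left end is at most 1 and its right end is at least 0. So it contains a value $t_0y\in[0,1]$. ∎

**Theorem 6.2.** Suppose that $D_{0,l}=D_{1,l}=I_l$ for all $l$, and that node 1 maximizes both $I_l$ and $2I_l-R_l$. If $\kappa\ge(3I_1+R_1)/4$, then

$$V(1,1)=\sum_lI_l-g,\qquad g=\Big(I_1-\frac{2\kappa+R_1}{3}\Big)^+.$$

**Proof.** Every design has $A_0(h^0)=\sum_lI_l$. Let $Q$ attain $R_1$. Consider $A_0$ at $h^0$ with its first label replaced by $P_{1,1}$, $A_0$ at $h^0$ with its first label replaced by $Q$, and $A_1$ at $h^1$ with its first label replaced by $Q$. By (7) these three values sum to at most $3\sum_{l>1}I_l+R_1+2\kappa$. This proves the upper bound, for every $\kappa$.

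For the lower bound, $V$ is nondecreasing in $\kappa$, so we may assume $\kappa\le(3I_1-R_1)/2$. Put $v=(2\kappa+R_1)/3$ and $f=\kappa-v$. The assumptions give

$$I_1=v+g,\qquad v=2f+R_1,\qquad0\le g\le2f.$$

For a state $Q\ne P_{0,l},P_{1,l}$ put $\delta_i=I_l-J_{i,l}(Q)$. Then $\delta_i\le v+g$ and $\delta_0+\delta_1\le2I_1-R_1=v+2f+2g$. Together with $2f\le v$, these inequalities give

$$\sum_{i=0,1}\max(f,\ \delta_i-f-g)\le v.$$

Choose $z_i\ge\max(f,\delta_i-f-g)$ with $z_0+z_1=v$, and use the threshold design with $y_l(Q)=z_0$.

Fix $i$ and $h$, identifying $*$ with $P_{1,l}$. Suppose $k$ nodes have $h_l\ne P_{i,l}$. For each of them let $\Omega_l$ be the set of $\omega$ at which $\phi_l(h_l)\ne\phi_l(P_{i,l})$. If $h_l=P_{1-i,l}$, then $\Omega_l=[0,v]$. Otherwise $\Omega_l$ is the union of $(v,\kappa]$ and a subinterval of $[0,v]$ of length $z_i$. In all cases

$$J_{i,l}(h_l)+|\Omega_l|\ge I_l-g,\qquad|\Omega_l\cap\Omega_{l'}|\ge f.$$

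For each $\omega$, all nonzero input differences have the same sign. The channel term of $A_i(h)$ is therefore $\sum_{l,l'}|\Omega_l\cap\Omega_{l'}|$. Using $g\le2f$, we get

$$A_i(h)\ge\sum_lI_l-kg+k(k-1)f\ge\sum_lI_l-g.\qquad∎$$

For arbitrary nodes, define the cut-set value

$$\Gamma_i(\kappa)=\min_{S\subset\{1,\dots,L\}}\Big[\sum_{l\notin S}D_{i,l}+\kappa|S|^2\Big].$$

Theorem 6.1 shows that the delays $1/\Gamma_0(\kappa)$ and $1/\Gamma_1(\kappa)$ cannot always be attained together. We now find the largest possible gap.

**Theorem 6.3.** Let $\gamma=4-2\sqrt3$, so that $1/\gamma=1+\sqrt3/2$.

a) Every $t\in\mathcal T$ has $t_i\ge1/\Gamma_i(\kappa)$.

b) If $t_i\ge1/\Gamma_i(\gamma\kappa)$ for both $i$, then $t\in\mathcal T$. In particular $t_i=(1+\sqrt3/2)/\Gamma_i(\kappa)$ is achievable.

c) For every $0<\rho<1+\sqrt3/2$ there is a system of identical nodes for which $(\rho/\Gamma_0(\kappa),\rho/\Gamma_1(\kappa))\notin\mathcal T$.

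**Proof.** a) Let $h$ equal $h^i$ outside $S$ and $P_{1-i,l}$ on $S$. Every design has $G_i(h)\le t_i[\sum_{l\notin S}D_{i,l}+\kappa|S|^2]$.

b) Let $q=1-1/\sqrt3$. All nodes use the same pattern. The inputs for $P_{0,l}$, for $P_{1,l}$ or $*$, and for any other state are $(0,1,0)$, $(0,1,1)$ or $(0,0,1)$, with probabilities $q$, $q$ and $1-2q$.

Fix $i$ and $h$, identifying $*$ with $P_{1,l}$ in $A_i$. Suppose $j$ nodes have the label $P_{1-i,l}$ and $k$ nodes have labels other than $P_{0,l},P_{1,l}$. By the Cauchy–Schwarz inequality, the channel term of $A_i(h)$ is

$$\kappa\big[q(j+k)^2+qj^2+(1-2q)k^2\big]\ge\kappa\Big[q+\frac{q(1-2q)}{1-q}\Big](j+k)^2=\gamma\kappa(j+k)^2.$$

Each remaining node contributes $D_{i,l}$, so $A_i(h)\ge\Gamma_i(\gamma\kappa)$. Also $B(h)\ge\Gamma_1(\kappa)\ge\Gamma_1(\gamma\kappa)$. Hence $G_i(h)\ge t_i\Gamma_i(\gamma\kappa)$. The last claim follows from $\Gamma_i(\gamma\kappa)\ge\gamma\Gamma_i(\kappa)$.

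c) At every node take the simple hypotheses $P_0=(\frac12-a,\frac12,a)$ and $P_1=(\frac12-a,a,\frac12)$ on three letters. As $a\to0$, the divergence $I=D_0=D_1$ tends to infinity. The point mass on the first letter shows that $R\le-2\log(\frac12-a)$, which stays bounded.

Put $\kappa=I/(2L)$. Since $(L-k)I+\kappa k^2=\kappa[L^2+(L-k)^2]$, we have $\Gamma_i(\kappa)=\kappa L^2$.

Let $Q$ attain $R$ and put $x=2-\sqrt3$. For any design and each $i$, average $A_i(h)$ over independent labels that equal $P_{1-i}$ with probability $x$ and $Q$ otherwise. The two averaged source terms sum to at most $LR$.

For a fixed pattern, let $\bar u_0,\bar u_1,\bar u_Q\in[0,1]$ be the inputs of the three states, averaged over the nodes. The variance of $\sum_l\phi_l(h_l)$ is at most $L/4$. So the two averaged channel terms sum to at most

$$\kappa L^2\sum_{i=0,1}\big(\bar u_i-x\bar u_{1-i}-(1-x)\bar u_Q\big)^2+\kappa L/2.$$

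The sum over $i$ is convex in $(\bar u_0,\bar u_1,\bar u_Q)$. At the vertices of the cube it equals $0$, $1+x^2$ or $2(1-x)^2$, and the last two numbers both equal $2\gamma$. A minimum is at most an average, so

$$\frac{V(1,1)}{\kappa L^2}\le\gamma+\frac RI+\frac1{4L}.$$

For small $a$ and large $L$ the right side is below $1/\rho$. Homogeneity of $V$ completes the proof. ∎

In terms of power, $10\log_{10}(1/\gamma)\approx2.71$ dB always suffices to close the gap to the cut-set bound, and no smaller margin always does.

**Comparison with (1).** Let node $l$ test $\mathcal N(0,1)$ against $\mathcal N(\mu_l,1)$, with $|\mu_1|$ largest. Then $I_l=\mu_l^2/2$ and $R_l=I_l/2$. For $\kappa\ge7I_1/8$, Theorem 6.2 shows that the least common delay coefficient is

$$\frac1{\sum_lI_l-(5I_1-4\kappa)^+/6}\le\frac{4}{3\sum_lI_l}.$$

In (1) we have $D^0_{tot}+D^1_{tot}=\sum_lI_l$. So the larger of its two bounds is at least $2/\sum_lI_l$ for every $\lambda$, before the channel term is added.

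For a numerical case, take the five nodes of [1, Section VI], with $\mu_l^2$ equal to $0$, $-1.5$, $-2.5$, $-4$ and $-6$ dB. Let $b=1$ and $\sigma^2=4$. The optimal coefficient is about $0.727$. The centralised and cut-set lower bounds are both $0.685$, and the larger bound in (1) exceeds $1.37$.

## VII. Conclusions

We have found the first-order delay region of distributed sequential detection over a memoryless MAC without feedback, together with a strong converse and the exact asymptotic Bayes risk. A node must keep its reports on ambiguous data distinguishable from its reports under either hypothesis. On the Gaussian MAC this requirement costs up to a factor $1+\sqrt3/2$ over the cut-set bound.

The delays here are worst-case over compact classes, and the nodes are independent. We have not characterized how much faster one algorithm can be on the easier members of a class, nor the second-order terms.

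## References

[1] S. Ganguly, K. R. Sahasranand and V. Sharma, "A new algorithm for distributed nonparametric sequential detection," arXiv:1311.3485.

[2] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[3] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," arXiv:0908.4262.

[4] S. Li, X. Li, X. Wang and J. Liu, "Decentralized sequential composite hypothesis test based on one-bit communication," arXiv:1505.05917.

[5] Y. Yilmaz, G. V. Moustakides and X. Wang, "Channel-aware decentralized detection via level-triggered sampling," arXiv:1205.5906.

[6] J. K. Sreedharan and V. Sharma, "Spectrum sensing using distributed sequential detection via noisy reporting MAC," arXiv:1211.5562.

[7] J. K. Sreedharan and V. Sharma, "Nonparametric decentralized sequential detection via universal source coding," arXiv:1308.6481.

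[8] K. R. Sahasranand and V. Sharma, "Distributed nonparametric sequential spectrum sensing under electromagnetic interference," arXiv:1410.4074.

[9] S. Sreekumar and D. Gündüz, "Distributed hypothesis testing over a noisy channel: error-exponents trade-off," arXiv:1908.07521.

[10] Y. H. Ling and J. Scarlett, "Optimal rates of teaching and learning under uncertainty," arXiv:2104.06565.

[11] Y. H. Ling and J. Scarlett, "Multi-bit relaying over a tandem of channels," arXiv:2208.02003.

[12] Y. H. Ling and J. Scarlett, "Optimal 1-bit error exponent for 2-hop relaying with binary-input channels," arXiv:2311.14251.

[13] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," arXiv:1806.05533.

[14] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[15] A. Lalitha and T. Javidi, "Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test," arXiv:1605.04851.

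[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[17] M. Plotkin, "Binary codes with specified minimum distance," *IRE Trans. Inf. Theory*, vol. 6, 1960.
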